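# Exponentiated Gradient Misses Gradient Descent: The Price of Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypentropy update of Ghai, Hazan and Singer moves between gradient descent and exponentiated gradient as a temperature $\beta$ is varied. We determine how much such an interpolation can achieve. For every domain and gradient set in $\mathbb R^d$ that are invariant under permutations and sign changes, we find its worst-case regret up to an absolute constant, once the horizon exceeds a polynomial in $d$. Re-tuning $\beta$ and the learning rate in every round, by any deterministic data-dependent rule, gains only a constant factor. The largest ratio of this regret to the minimax regret is $\Theta((d/\log d)^{1/6})$, and it is attained by mixing the two kinds of gradients for which the update was designed. The obstruction is general. For dual averaging, every family of concave coordinatewise mirror maps with $k$ hyperparameters, counted by pseudo-dimension, loses a factor $d^{\Omega(1/k)}$ up to logarithms. Sums of $k$ hypentropies lose exactly $d^{1/(6k)}$, again up to logarithms.

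## 1 Introduction

Gradient descent (GD) suits problems whose gradients are small in the Euclidean norm. Exponentiated gradient (EG) suits problems whose gradients are small in every coordinate. Ghai, Hazan and Singer (2020) joined the two in the hypentropy update (HU), which is mirror descent with the mirror map $\operatorname{arcsinh}(x/\beta)$. They recovered the regret bound of GD for large $\beta$ and that of EG for small $\beta$, and they asked for a rule that tunes $\beta$ from the data.

One would hope that a well-tuned HU also handles the problems between the two extremes. The simplest test is to mix them. We give a domain and two gradient sets, a Euclidean ball and a cube, such that HU has regret at most $3\sqrt T$ against either set. Against their convex hull the minimax regret is still at most $\sqrt{10T}$, but HU suffers $\Omega((d/\log d)^{1/6}\sqrt T)$. This remains true if the learner picks a new temperature and learning rate after seeing each gradient.

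The example is a case of a general converse. In every symmetric geometry, the usual bound in terms of diameter and strong convexity, at the best fixed tuning, is also a lower bound for all self-tuning rules. We use this to show that no symmetric geometry is worse than the example, and that HU loses a polynomial factor to the $p$-norm algorithm for every $1<p<2$. The lower bounds extend to the spectral update for matrices.

We then ask whether another interpolation would do better. For dual averaging, any family of concave coordinatewise mirror maps with a fixed number of hyperparameters loses a polynomial factor. A polylogarithmic loss requires order $\log d/\log\log d$ hyperparameters, and that many suffice.

**Related work.** The comparison of GD and EG goes back to Kivinen and Warmuth (1997). Coordinatewise updates and the $p$-norm algorithm were developed by Grove et al. (2001) and Gentile (2003). Some regularizer is always nearly optimal (Srebro et al., 2011; Gatmiry et al., 2024), so our question concerns the cost of committing to a small family.

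The closest lower bounds are the following. Levy and Duchi (2019) show that unconstrained mirror descent with a fixed quadratic potential loses a factor $\sqrt{d/\log d}$ on the $1$-norm ball. Johnson et al. (2025) show that no fixed separable regularizer is optimal at all horizons on $p$-norm balls with $p>2$. Gupta et al. (2026) give a polytope on which both GD and a proxy for EG, with standard step sizes, lose $\tilde\Omega(d^{1/4})$. They also show that alternating GD and EG steps can cause linear regret, and they ask for a portfolio of mirror maps that serves all geometries. These bounds fix the regularizer up to a step size, or fix a schedule of regularizers. Ours allow it to be chosen afresh from the data in every round.

Playing oscillating gradients against drifting ones is a standard way to prove such bounds. Our use of a moving target in Sec. 3.3 adapts the observation of Gofer and Mansour (2016) that potential-based learners have nonnegative regret.

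**Organization of paper.** Sec. 2 defines self-tuned mirror descent. Sec. 3 characterizes the regret of self-tuned hypentropy, and Sec. 4 compares it with the minimax regret. Sec. 5 treats general families. Estimates of the minimax regret are proved in App. A, and the analysis of sums of hypentropies is completed in App. B.

## 2 Problem Setting

**Notation.** Throughout, $d\ge6$ and $B_p$ is the unit $p$-norm ball of $\mathbb R^d$. Scalar functions act on vectors coordinatewise, short vectors are padded with zeros, and $\operatorname{sgn}(0)=1$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

A *symmetric body* is the unit ball of a norm that is invariant under permutations and sign changes. Shrinking the magnitude of a coordinate never leaves such a body. A *geometry* is a pair $(\mathcal K,\mathcal G)$ of symmetric bodies.

**Online Convex Optimization.** In round $t$ a deterministic learner predicts $w^t\in\mathcal K$ and then observes a gradient $g^t\in\mathcal G$. It suffices to consider linear losses. With $\theta^t=-(g^1+\dots+g^t)$, the regret of an algorithm is
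$$\sup_{g^1,\dots,g^T\in\mathcal G}\Big\{\sum_{t=1}^T\langle g^t,w^t\rangle+\max_{u\in\mathcal K}\langle\theta^T,u\rangle\Big\}.$$
Since $0\in\mathcal G$, this also bounds the regret on every prefix. Its infimum over all algorithms is the minimax regret $\mathcal R_T^*$.

**Mirror maps.** A *mirror map* is an odd, continuous, strictly increasing function $\psi:\mathbb R\to\mathbb R$ that is concave on $\mathbb R_+$. Concavity says that large weights move at least as fast as small ones. We write $\psi'$ for the right derivative, $\Phi(w)=\sum_i\int_0^{w_i}\psi$ for the potential, and
$$\Pi_\psi(y)=\arg\max_{w\in\mathcal K}\{\langle y,w\rangle-\Phi(w)\}.$$
The vector $w=\Pi_\psi(y)$ has three elementary properties.

- **(P1)** If $w$ is interior to $\mathcal K$, then $\psi(w)=y$.
- **(P2)** $\psi(w_i)$ lies between $0$ and $y_i$, because shrinking $w_i$ is feasible.
- **(P3)** If $y_i=y_j$ then $w_i=w_j$, because the maximizer is unique.

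The hypentropy family $\mathcal H$ consists of the maps
$$\psi_{\beta,\eta}(x)=\frac1\eta\operatorname{arcsinh}\frac x\beta,\qquad \frac1{\psi_{\beta,\eta}'(x)}=\eta\sqrt{\beta^2+x^2}\qquad(\beta,\eta>0).$$
The potential of $\psi_{\beta,\eta}$ is $\phi_\beta/\eta$, where $\phi_\beta$ is the hypentropy shifted to vanish at $0$. For $0<\alpha\le1$ and $s\ge0$, comparing derivatives gives $\operatorname{arcsinh}s\le s^\alpha/\alpha$. Hence
$$\phi_\beta(u)\le\sum_i|u_i|\operatorname{arcsinh}\frac{|u_i|}\beta\le\frac1{\alpha\beta^\alpha}\sum_i|u_i|^{1+\alpha}.\tag{1}$$
Taking $\alpha=1/3$ and applying Hölder's inequality,
$$\phi_\beta(u)\le3\big(\|u\|_1^2\,\|u\|_2^2/\beta\big)^{1/3}.\tag{2}$$

**Self-tuning.** When the mirror map changes, one must decide what to keep from the previous round. We treat three choices.

> **Algorithm 1: Self-tuned mirror descent over a family $\Psi$**
>
> Initialize $w^1=y^1=z^1=0$. For $t=1,\dots,T$:
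>
> (a) Predict $w^t$ and observe $g^t$.
>
> (b) Choose $\psi_{t+1}\in\Psi$ as any function of $\mathcal K,\mathcal G,T$ and $g^1,\dots,g^t$.
>
> (c) Set $y^{t+1}=z^t-g^t$ and $w^{t+1}=\Pi_{\psi_{t+1}}(y^{t+1})$, where
> $$z^t=y^t\ \ (\textit{lazy}),\qquad z^t=\psi_t(w^t)\ \ (\textit{carried}),\qquad z^t=\psi_{t+1}(w^t)\ \ (\textit{greedy}).$$

The lazy form is dual averaging. With one fixed member of $\mathcal H$, the other two forms are HU. With fixed $\eta$ and varying $\beta$, the carried form is the adaptive HU of Ghai et al. (2020, App. B), which includes EG$\pm$. By (P2), a coordinate that never receives a gradient stays at zero in all three forms.

**Definition 1 (Price).** For a given form, let $\mathcal R_T(\Psi)$ be the infimum of the regret over all rules in step (b). The price of $\Psi$ is
$$\operatorname{price}_d(\Psi)=\sup_{(\mathcal K,\mathcal G)}\ \limsup_{T\to\infty}\ \mathcal R_T(\Psi)/\mathcal R_T^*.$$

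All our upper bounds use a fixed mirror map and the following standard result.

**Theorem 2.** For a continuously differentiable mirror map $\psi$, let
$$D(\psi)=\max_{w\in\mathcal K}\Phi(w),\qquad V(\psi)=\max_{w\in\mathcal K,\,g\in\mathcal G}\sum_i\frac{g_i^2}{\psi'(w_i)}.$$
In each form, a suitable fixed multiple of $\psi$ has regret at most $\sqrt{2D(\psi)V(\psi)T}$.

Indeed, by Cauchy–Schwarz, $\Phi$ is $1/V$-strongly convex on $\mathcal K$ in the norm $h\mapsto\max_{g\in\mathcal G}\langle g,h\rangle$. Mirror descent and dual averaging with potential $\Phi/\eta$ then have regret at most $D/\eta+\eta VT/2$ (Ghai et al., 2020, App. A; Orabona, 2019).

## 3 Self-Tuned Hypentropy

Given a geometry, let
$$A=\max_{w\in\mathcal K,\,g\in\mathcal G}\sum_i|w_i|g_i^2,\qquad \Gamma_n=\max_{g\in\mathcal G}\sum_{i\le n}g_i^2.$$
Here $A$ measures the cost of a multiplicative step and $\Gamma_d$ the cost of an additive step. We balance them by setting
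$$\beta_*=A/\Gamma_d,\qquad\psi_*=\psi_{\beta_*,1},\qquad\kappa=A\,D(\psi_*).$$

**Theorem 3 (Regret of hypentropy).** There is an absolute constant $C$ such that for every geometry, each of the three forms, and all $T\ge d^C$,
$$\sqrt{\kappa T}\ \lesssim\ \mathcal R_T(\mathcal H)\ \le\ 2\sqrt{\kappa T}.$$
The upper bound holds for all $T$, with the fixed temperature $\beta_*$ and a fixed learning rate.

The upper bound follows from Theorem 2, since $V(\psi_*)\le\beta_*\Gamma_d+A=2A$. The rest of this section proves the lower bound.

### 3.1 Pinning the Weights

We cannot predict which mirror map the learner will choose. We can, however, force its weights to stay near a point of our choice. To hold them there cheaply, it needs a mirror map that is both small and steep at that point.

**Definition 4.** A *probe* is a pair $x,\gamma\in(0,\infty)^N$ with $2N\le d$, $2(x,x)\in\mathcal K$ and $\gamma\in\mathcal G$. Its *margin* is $\delta=\min_j\mu_jx_j\gamma_j$, where $\mu_j$ counts the indices $l$ with $(x_l,\gamma_l)=(x_j,\gamma_j)$.

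**Lemma 5 (Pinning).** Let $(x,\gamma)$ be a probe. If a lazy or carried algorithm over any family $\Psi$ has regret $R\le\delta T/4$, then some $\psi\in\Psi$ satisfies
$$\sum_jx_j\psi(x_j)\le4R,\qquad\sum_j\frac{\gamma_j^2}{\psi'(x_j/2)}\le\frac{16R}T.$$

**Proof.** Pair coordinate $j\le N$ with $j'=j+N$, and write $\bar x=(x,x)$. Put
$$e_j^t=\max\{|w_j^t-x_j|,\,|w_{j'}^t-x_j|\},\qquad E_t=\sum_j\gamma_je_j^t.$$
In each pair, the adversary takes a coordinate $i$ that attains the maximum and sets $g_i^t=\alpha\gamma_j\operatorname{sgn}(w_i^t-x_j)$ with $\alpha\in\{\frac12,1\}$. All other entries are zero, so $g^t\in\mathcal G$.

In these two forms $z^t$ does not depend on $g^t$. The two values of $\alpha$ give values of $y_j^{t+1}-y_{j'}^{t+1}$ that differ by $\gamma_j/2$, so the adversary can choose $\alpha$ to ensure
$$|y_j^{t+1}-y_{j'}^{t+1}|\ge\gamma_j/4.\tag{3}$$
Ties are broken by a fixed rule. By (P3), pairs with equal $(x_j,\gamma_j)$ then evolve identically.

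We have $\langle g^t,w^t-\bar x\rangle\ge E_t/2$. Comparing with the vector $(2\bar x_i\operatorname{sgn}\theta_i^t)_i\in\mathcal K$ gives, for every $t\le T$,
$$\frac12\sum_{s\le t}E_s+\langle\bar x,|\theta^t|\rangle\le R.\tag{4}$$
Fix a round with $E_t\le2R/T\le\delta/2$. In this round $e_j^t\le x_j/2$ for all $j$. Thus $t>1$ and $w^t\in\frac34\mathcal K$, and (P1) gives $\psi(w^t)=y^t$ for $\psi=\psi_t$.

By (3) and concavity, $\gamma_j/4\le2e_j^t\,\psi'(x_j/2)$. Hence $\sum_j\gamma_j^2/\psi'(x_j/2)\le8E_t$, which proves the second claim.

For the first claim, concavity gives
$$\sum_jx_j\psi(x_j)\le2\sum_jx_j\psi(x_j/2)\le\langle\bar x,y^t\rangle=\langle\bar x,\theta^{t-1}\rangle+\sum_{s<t}\langle\bar x,z^s-y^s\rangle.\tag{5}$$
In the lazy form the last sum vanishes, and (4) applies.

In the carried form, let $i$ belong to pair $j$. We claim that $y_i^s\ge-\gamma_j$ for all $s$. If $g_i^s>0$, then $w_i^s>0$ and $z_i^s>0$, so $y_i^{s+1}\ge-\gamma_j$. Otherwise $y_i^{s+1}\ge z_i^s\ge\min\{y_i^s,0\}$ by (P2). The claim follows by induction.

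Again by (P2), $z_i^s>y_i^s$ is possible only if $y_i^s<0$. In that case $z_i^s-y_i^s\le\gamma_j$ and $w_i^s\le0$, so $e_j^s\ge x_j$. Therefore $\langle\bar x,z^s-y^s\rangle\le2E_s$, and (4) bounds (5) by $4R$. ∎

### 3.2 One Probe for All Temperatures

Theorem 3 is invariant under separate rescalings of $\mathcal K$ and $\mathcal G$. For the rest of this section we therefore assume that both bodies lie between $B_1$ and $B_\infty$. Then, using (1) for the last inequality,
$$1\le A\le\Gamma_d\le d,\qquad1/d\le\beta_*\le1,\qquad1\lesssim\kappa\le d^2.$$

**Lemma 6.** There is a probe with $x_j\in[\frac1{12d},1]$ and $\gamma_j\in[\frac1{3d},1]$ whose indices split into blocks $I_1,I_2,I_3$ such that
$$\sum_{j\in I_1}\gamma_j^2x_j\gtrsim A,\qquad\sum_{j\in I_2}\gamma_j^2\gtrsim\Gamma_d,\qquad U:=\sum_{j\in I_3}x_j\psi_*(x_j)\gtrsim D(\psi_*).$$

**Proof.** Let $n=\lfloor d/6\rfloor\ge d/11$. Each of $A$, $\Gamma_d$ and $D(\psi_*)$ is the maximum of a sum of $d$ nonnegative terms. Keeping the largest $n$ terms at a maximizer retains at least $1/11$ of the sum. Let $(x^A,g^A)$, $g^\Gamma$ and $x^D$ be the resulting vectors in $\mathbb R_+^n$. With $\mathbf 1\in\mathbb R^{3n}$, set
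$$x=\tfrac1{12}\big[(x^A,0,x^D)+\mathbf 1/d\big],\qquad\gamma=\tfrac13\big[(g^A,g^\Gamma,0)+\mathbf 1/d\big].$$
Then $2(x,x)$ is one sixth of a sum of five members of $\mathcal K$, and $\gamma$ is an average of three members of $\mathcal G$. The first two estimates are immediate. The third follows from (1) and $\psi_*(u/12)\ge\psi_*(u)/12$ for $u\ge0$. ∎

On this probe the two hyperparameters act as one. Define the *speed* of $\psi=\psi_{\beta,\eta}$ as $S(\psi)=\eta\max\{1,\beta/\beta_*\}$. The formula for $\psi'$ gives
$$\psi_*'\le S(\psi)\,\psi'\quad\text{on }\mathbb R,\tag{6}$$
and Lemma 6 gives
$$\sum_{j\in I_1\cup I_2}\frac{\gamma_j^2}{\psi'(x_j/2)}\gtrsim\eta\max\{A,\beta\Gamma_d\}=A\,S(\psi).\tag{7}$$

**Proof [Theorem 3, lazy and carried forms].** Suppose the regret is $R\le\delta T/4$, and take $\psi$ from Lemma 5. Integrating (6) gives $U\le4R\,S(\psi)$, while (7) gives $A\,S(\psi)\lesssim R/T$. So in all cases
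$$R\gtrsim\min\{\delta T,\ \sqrt{AUT}\}.\tag{8}$$
Since $\delta\ge1/(36d^2)$, $AU\gtrsim\kappa$ and $\kappa\le d^2$, we get $R\gtrsim\sqrt{\kappa T}$ for $T\ge d^6$. ∎

### 3.3 The Greedy Form

A greedy learner can jump to a fixed target and then take negligible steps. We therefore let the targets in $I_3$ run away from the weights. Following them requires speed, and speed is paid for on $I_1\cup I_2$.

**Proof [Theorem 3, greedy form].** Suppose the regret is at most $R=c_0\sqrt{\kappa T}$. Here $c_0\le1$ is a small absolute constant, and $C$ is chosen after $c_0$. In particular $1\le R\le d\sqrt T$. Take the probe of Lemma 6 and set $\Lambda=4R/U$ and $\zeta=T^{-1/4}$.

*The adversary.* For $j\in I_1\cup I_2$, let $c_j(\theta)\equiv x_j$. For $j\in I_3$, let $c_j(\theta)$ be $\psi_*^{-1}(\theta/\Lambda)$ clipped to $[-x_j,x_j]$. With $\theta^0=0$, set
$$c_j^t=c_j(\theta_j^{t-1}),\qquad g_j^t=\gamma_j\operatorname{sgn}(w_j^t-c_j^t),\qquad E_t=\sum_j\gamma_j|w_j^t-c_j^t|.$$
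The other coordinates receive no gradient. Each $c_j$ is nondecreasing, so $-g_j^tc_j^t\le\int_{\theta_j^{t-1}}^{\theta_j^t}c_j$. Up to round $t$ these integrals sum to at most $x_j|\theta_j^t|$. Comparing with $(2x_j\operatorname{sgn}\theta_j^t)_j$ gives, for all $t\le T$,
$$\sum_{s\le t}E_s+\sum_jx_j|\theta_j^t|\le R.\tag{9}$$

*The weights must keep moving.* We have $R=\frac\Lambda4\sum_{j\in I_3}x_j\psi_*(x_j)$. Averaging (9) over time, we find an $i\in I_3$ for which the mean of $|\theta_i^{t-1}|$ is at most $\Lambda\psi_*(x_i)/4$. Call round $t$ *free* if $|\theta_i^{t-1}|\le\Lambda\psi_*(x_i)/2$. At least $T/2$ rounds are free.

Let $v=\gamma_i/\Lambda$. Since $U\le d^2$, we have $v\lesssim d^2/(c_0\sqrt T)$. Also $\psi_*(x_i)\gtrsim1/d$. Thus $v\le\frac12\min\{\zeta,\psi_*(x_i)\}$ for $T\ge d^C$. Define the lag and the movement of coordinate $i$ by
$$e_t=|\psi_*(w_i^t)-\psi_*(c_i^t)|,\qquad m_t=|\psi_*(w_i^{t+1})-\psi_*(w_i^t)|.$$
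The target never moves toward $w_i^t$. In a free round no clipping occurs, and its image under $\psi_*$ moves away by exactly $v$. Hence $e_{t+1}+m_t\ge e_t+v\,\mathbb 1[t\text{ free}]$. The function $f(s)=\min\{s,\zeta\}$ is nondecreasing and subadditive, so
$$f(e_{t+1})+f(m_t)\ge f(e_t)+v\,\mathbb 1[t\text{ free and }e_t\le\zeta/2].$$
Now $e_t\le|w_i^t-c_i^t|/\beta_*\le3d^2E_t$. By (9), at most $6d^2R/\zeta\le T/4-1$ rounds have $e_t>\zeta/2$. Summing over $t<T$ gives
$$\sum_{t<T}f(m_t)\ge vT/4-\zeta.\tag{10}$$

*Moving is expensive.* Call step $t<T$ *calm* if $E_t,E_{t+1}\le1/(72d^2)$. By (9), at most $144d^2R$ steps are not calm.

At both ends of a calm step, each weight $w_j$ is within $x_j/2$ of its target. So $w^{t+1}$ is interior, and $\psi(w^{t+1})=\psi(w^t)-g^t$ for $\psi=\psi_{t+1}$. For $j\in I_1\cup I_2$, concavity gives
$$\frac{\gamma_j}{\psi'(x_j/2)}\le|w_j^{t+1}-w_j^t|\le|w_j^{t+1}-x_j|+|w_j^t-x_j|.$$
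Multiplying by $\gamma_j$, summing, and using (7), we obtain $A\,S(\psi)\lesssim E_t+E_{t+1}$. By (6), $m_t\le\gamma_iS(\psi)$. Therefore the calm steps contribute $O(\gamma_iR/A)$ to (10), and
$$\frac{\gamma_iT}{4\Lambda}\le\zeta+144d^2R\zeta+O\Big(\frac{\gamma_iR}A\Big).$$
Since $\gamma_i/A\ge1/(3d^2)$, the first two terms total at most $\gamma_iR/A$ for $T\ge d^C$. Substituting $\Lambda=4R/U$ yields
$$\kappa T\lesssim AUT\lesssim R^2=c_0^2\kappa T,$$
with constants independent of $c_0$. This is a contradiction for small $c_0$. ∎

## 4 The Price of Hypentropy

### 4.1 Mixing the Two Regimes

Let $\tau=(d/\log d)^{1/3}$ and $\epsilon=1/(\tau\sqrt{\log d})$, and consider the geometry
$$\mathcal K=B_2\cap\tau B_1,\qquad\mathcal G=\operatorname{conv}(B_2\cup\epsilon B_\infty).\tag{11}$$

**Theorem 7 (Mixed gradients).** On the domain in (11), suitably tuned HU has regret at most $3\sqrt T$ if all gradients lie in $B_2$, and likewise if all lie in $\epsilon B_\infty$. For gradients in $\mathcal G$, in each form and for $T\ge d^C$,
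$$\mathcal R_T^*\le\sqrt{10T}\qquad\text{but}\qquad\mathcal R_T(\mathcal H)\gtrsim(d/\log d)^{1/6}\sqrt T.$$

**Proof.** Against $B_2$, the map $\psi_{1,1}$ has $D\le1$ and $V\le2$. Against $\epsilon B_\infty$, the map $\chi=\psi_{\tau/d,\,\tau\log d}$ has
$$D\le\frac{\operatorname{arcsinh}d}{\log d}\le2,\qquad V\le\epsilon^2(\tau\log d)\cdot2\tau=2.$$
Theorem 2 gives the first statement.

As usual, we can serve both sets by adding regularizers. The map $x\mapsto x+\chi(x)$ has $D\le5/2$. It has $V\le2$ against each set, and hence against their convex hull. Thus $\mathcal R_T^*\le\sqrt{10T}$.

Finally, in (11) we have $A=\max\{1,\epsilon^2\tau\}=1$ and $\Gamma_d=\max\{1,\epsilon^2d\}=\tau$, so $\beta_*=1/\tau$. The vector with $\lfloor\tau^2\rfloor$ entries equal to $1/\tau$ lies in $\mathcal K$. Each entry contributes order $1/\tau$ to $\phi_{\beta_*}$. Hence $\kappa\gtrsim\tau$, and Theorem 3 applies. ∎

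### 4.2 The Worst Geometry

To show that (11) is extremal, we bound $\kappa$ in terms of $M=\liminf_T\mathcal R_T^*/\sqrt T$. For $u$ with nonnegative entries in decreasing order, write $u_{\le n}$, $u_{\ge n}$ and $u_{>n}$ for its restrictions to those indices. The next lemma is proved in App. A.

**Lemma 8.** For every such $u\in\mathcal K$, every $g\in\mathcal G$ and $1\le n\le d$:

- (a) $\sum_i|u_ig_i|\lesssim M$.
- (b) $\Gamma_n\|u_{\le n}\|_1^2\lesssim nM^2$.
- (c) $\Gamma_n\|u_{\ge n}\|_2^2\lesssim M^2$.
- (d) $\Gamma_d\|u_{\le n}\|_1^2\log(2d/n)\lesssim dM^2$.

**Theorem 9 (Price of hypentropy).** In each of the three forms,
$$\operatorname{price}_d(\mathcal H)\asymp(d/\log d)^{1/6}.$$

**Proof.** The lower bound is Theorem 7. For the upper bound it suffices to show that $\kappa\lesssim M^2(d/\log d)^{1/3}$ in every geometry.

Let $u$ be a sorted maximizer of $\phi_{\beta_*}$ on $\mathcal K$, and let $n=\lceil d^{3/4}\rceil$. Part (a) gives $A\lesssim M\sqrt{\Gamma_1}$. By (2), part (c) at index $1$, and part (d),
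$$A\,\phi_{\beta_*}(u_{\le n})\lesssim\big(M^2\cdot\Gamma_1\|u\|_2^2\cdot\Gamma_d\|u_{\le n}\|_1^2\big)^{1/3}\lesssim M^2\Big(\frac d{\log d}\Big)^{1/3}.$$
By (1) with $\alpha=1$, part (c), and $\Gamma_d\le(d/n)\Gamma_n$,
$$A\,\phi_{\beta_*}(u_{>n})\le\Gamma_d\|u_{>n}\|_2^2\lesssim M^2d^{1/4}.$$
Adding the two bounds completes the proof. ∎

### 4.3 $p$-Norm Balls and Matrices

Let $1<p<2$ and $1/p+1/q=1$. In the geometry $(B_p,B_q)$, mirror descent with the squared $p$-norm has regret at most $\sqrt{T/(p-1)}$ in every dimension (see Levy and Duchi, 2019).

**Corollary 10.** In the geometry $(B_p,B_q)$, up to factors depending only on $p$,
$$\mathcal R_T(\mathcal H)\asymp\min\Big\{T,\ d^{\frac{(p-1)(2-p)}{2p}}\sqrt T\Big\}.$$
This holds for all $T$ in the lazy and carried forms, which include HU itself, and for $T\ge d^C$ in the greedy form.

**Proof.** Here $A=1$ and $\Gamma_d=d^{(2-p)/p}=1/\beta_*$. By (1) with $\alpha=p-1$, we have $\kappa\le d^{(2-p)/q}/(p-1)$. The regret is also at most $2T$, so the upper bound follows.

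For the lower bound, take blocks $I_1,I_2,I_3$ of sizes $1$, $n=\lfloor d/6\rfloor$ and $\min\{n,\lfloor d^{2-p}\rfloor\}$. On a block of size $\mu$ set $x_j=\mu^{-1/p}/12$ and $\gamma_j=\mu^{-1/q}/3$. This is a probe with $\delta\ge1/36$, and it satisfies the first two estimates of Lemma 6. On $I_3$ we have $x_j\ge\beta_*/12$, so both $U$ and $\phi_{\beta_*}(x)$ are $\gtrsim d^{(2-p)/q}$. Now apply (8), or Theorem 3 for the greedy form. ∎

These separations also hold for the spectral update SHU of Ghai et al. (2020). Consider $m\times n$ matrices with $d=\min\{m,n\}$, and apply the constraints and the potential to the singular values. If the dual iterate is diagonal, the projection problem is invariant under $W\mapsto J_1WJ_2$ for all diagonal sign matrices that agree in their first $d$ entries. Its unique solution is therefore diagonal. On diagonal gradients, self-tuned SHU thus coincides with Algorithm 1 and inherits the lower bounds.

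The competing upper bounds survive as well. The Schatten $p$-norm algorithm has regret $O(\sqrt{T/(p-1)})$ (Kakade et al., 2012). For (11), Ghai et al. prove that spectral hypentropy is $(2(\tau+\beta d))^{-1}$-strongly convex in the trace norm on the trace-norm ball of radius $\tau$. The summed potential of Theorem 7 is then $\frac14$-strongly convex in the norm $\max\{\|W\|_F,\epsilon\|W\|_{\rm tr}\}$, which gives regret at most $\sqrt{20T}$.

## 5 More Hyperparameters

Hypentropy fails on (11) because two hyperparameters cannot serve three scales of weights. We now show that a similar obstruction applies to every small family.

We count hyperparameters by *pseudo-dimension* (Pollard, 1990). A family $\Psi$ has pseudo-dimension at most $k$ if, for all points $x_0,\dots,x_k>0$ and thresholds $h_0,\dots,h_k$, some pattern in $\{0,1\}^{k+1}$ is not of the form $(\mathbb 1[\psi(x_j)<h_j])_j$ with $\psi\in\Psi$.

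**Theorem 11 (Price of any interpolation).** Let $\Psi$ be a family of mirror maps that is closed under multiplication by positive constants and has pseudo-dimension at most $k$. In the lazy and carried forms,
$$\operatorname{price}_d(\Psi)\gtrsim\frac{d^{1/(6k+2)}}{k^{5/2}\sqrt{\log d}}.$$

**Theorem 12 (Price of $k$ temperatures).** The family $\mathcal H_k$ of sums of $k$ members of $\mathcal H$ has pseudo-dimension at most $2k$. In the lazy and carried forms,
$$\frac{d^{1/(6k)}}{k^3\sqrt{\log d}}\lesssim\operatorname{price}_d(\mathcal H_k)\lesssim k\big(d^{1/(6k)}+\sqrt{\log d}\big).$$

Together these show that a polylogarithmic price needs, and is attained with, pseudo-dimension of order $\log d/\log\log d$.

Theorem 11 applies with $k=2$ to the maps $c\operatorname{sgn}(x)|x|^{p-1}$ with $c>0$ and $1<p\le2$. It therefore covers the lazy $p$-norm algorithm with self-tuned $p$, whose normalization is one way of tuning $c$. It also covers portfolios of $N\ge2$ mirror maps with free learning rates. Such a portfolio realizes at most $N(k+1)$ patterns on $k$ points, so its pseudo-dimension is $O(\log N)$.

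### 5.1 Staircase Geometries

Take positive numbers $a_0\le\dots\le a_{r-1}$ and $b_0\ge\dots\ge b_{r-1}$. Set $\xi_j=b_j/a_j$ and $n_j=a_j^2/b_j$, and assume that the $n_j$ are integers with $2\sum_jn_j\le d$.

Let $\mathcal K$ be the convex hull, over all $j$, of the vectors with exactly $n_j$ nonzero entries, each equal to $\pm\xi_j$. Such a vector has $1$-norm $a_j$ and squared $2$-norm $b_j$. Define $\mathcal G$ in the same way with entries $\pm1/a_j$. Finally, let $x_j=\xi_j/(4r)$.

**Lemma 13.** In this geometry $\mathcal R_T^*\le2\sqrt{rT\log(3d)}$. If a lazy or carried algorithm over $\Psi$ has regret $R\le T/(16r^2)$, then some $\psi\in\Psi$ satisfies, for every $j$,
$$P\le a_j\frac{x_j}2\psi'\Big(\frac{x_j}2\Big)\le a_j\psi(x_j)\le Q,\qquad P=\frac T{128r^3R},\quad Q=16rR.\tag{12}$$

**Proof.** For the first claim, apply Theorem 2 to $\sum_l\psi_{\xi_l,a_l}$. By convexity it suffices to check the generators of the two bodies.

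Consider a generator of $\mathcal K$ at level $j$. If $l\ge j$, then $\xi_j/\xi_l\le n_l/n_j\le d$, and by (1) summand $l$ contributes at most $(a_j/a_l)\operatorname{arcsinh}d\le\log(3d)$ to the potential. If $l<j$, it contributes at most $b_j/b_l\le1$. So $D\le r\log(3d)$.

Consider a generator of $\mathcal G$ at level $j$, with support $I$. Every $w\in\mathcal K$ has $\sum_{i\in I}|w_i|\le\max_l\min\{n_j,n_l\}\xi_l\le a_j$. Using summand $j$ alone, the sum that defines $V$ is at most $a_j^{-1}\sum_{i\in I}(\xi_j+|w_i|)\le2$. This proves the first claim.

For the second claim, take $n_j$ copies of $(x_j,\gamma_j)$ for each $j$, where $\gamma_j=1/(ra_j)$. The vector $2(x,x)$ is an average of $2r$ generators of $\mathcal K$, and $\gamma$ is an average of $r$ generators of $\mathcal G$. So this is a probe, with $\delta\ge1/(4r^2)$. Keeping only level $j$ in each sum of Lemma 5 gives
$$\frac{a_j}{4r}\psi(x_j)\le4R,\qquad\frac1{r^2b_j\,\psi'(x_j/2)}\le\frac{16R}T.$$
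Since $b_j=4ra_jx_j$, these are the outer inequalities in (12). The middle one follows from concavity. ∎

### 5.2 Lower Bounds

Both proofs use an integer $\lambda\ge2$. If the value specified for $\lambda$ is smaller than $2$, the claimed bound is trivial, because every price is at least $1$.

**Proof [Theorem 11].** Let $r=k+1$ and $\lambda=\lfloor(d/4)^{1/(3k+1)}\rfloor$. Choose a pattern $\sigma$ that $\Psi$ does not realize at the points $x_j=\lambda^{-2j}/(4r)$ with thresholds $\lambda^{-j}$. Build the staircase with
$$a_j=\lambda^{j+\sigma_j},\qquad b_j=\lambda^{-j+\sigma_j}.$$
These sequences are monotone in the required directions. Moreover $\xi_j=\lambda^{-2j}$, $n_j=\lambda^{3j+\sigma_j}$, and $2\sum_jn_j\le4\lambda^{3k+1}\le d$.

Suppose $R\le T/(16r^2)$ and $Q/P<\lambda$. By (12), the map $\tilde\psi=\psi/P\in\Psi$ satisfies $1\le\lambda^{j+\sigma_j}\tilde\psi(x_j)<\lambda$ for every $j$. Thus $\tilde\psi(x_j)<\lambda^{-j}$ exactly when $\sigma_j=1$, which contradicts the choice of $\sigma$.

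Since $Q/P=2048r^4R^2/T$, every algorithm has $R\gtrsim r^{-2}\min\{T,\sqrt{\lambda T}\}$. Dividing by the bound on $\mathcal R_T^*$ in Lemma 13 proves the theorem. ∎

**Proof [Theorem 12, lower bound].** Let $r=2k+1$ and $\lambda=\lfloor(d/4)^{1/(3k)}\rfloor$, and take
$$a_j=\lambda^{\lceil j/2\rceil},\qquad b_j=\lambda^{-\lfloor j/2\rfloor}.$$
The $n_j$ are distinct powers of $\lambda$, the largest being $\lambda^{3k}$. So $2\sum_jn_j\le d$.

Suppose $R\le T/(16r^2)$, and let $\psi\in\mathcal H_k$ satisfy (12). At each of the $k+1$ even levels $j$, some summand supplies at least a $1/k$ fraction of $\psi'(x_j/2)$. One summand $\psi_{\beta,\eta}$ therefore does so at two even levels $j<l$. Its derivative at $x>0$ is at most $\min\{1/(\eta x),1/(\eta\beta)\}$, so (12) gives
$$\frac1\eta\ge\frac P{ka_j},\qquad\frac1{\eta\beta}\ge\frac P{ka_lx_l}.$$
At the odd level $i=j+1$ we have $a_i=\lambda a_j$ and $a_ix_i\ge\lambda a_lx_l$. Using $\operatorname{arcsinh}s\ge\frac12\min\{1,s\}$,
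$$Q\ge a_i\psi_{\beta,\eta}(x_i)\ge\frac12\min\Big\{\frac{a_i}\eta,\frac{a_ix_i}{\eta\beta}\Big\}\ge\frac{\lambda P}{2k}.$$
Hence every algorithm has $R\gtrsim r^{-2}\min\{T,\sqrt{\lambda T/k}\}$, and Lemma 13 gives the bound on the price. ∎

The remaining claims of Theorem 12 are proved in App. B.

## 6 Discussion

In symmetric geometries and at long horizons, the mirror descent analysis of hypentropy is tight, and tuning from the data cannot improve its worst case. Changing the regularizer can improve it. A sum of $k$ hypentropies divides the exponent $1/6$ by $k$, and in the lazy and carried forms no family of comparable size has an exponent of smaller order.

Our bounds do not rule out a rule that matches the best fixed temperature without knowing $\mathcal G$. They also do not cover per-coordinate temperatures, averages of several learners, or randomized tuning against an oblivious adversary. We leave open the price of general families in the greedy form, and the best exponent at pseudo-dimension $k$, which for even $k$ lies between $1/(6k+2)$ and $1/(3k)$.

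## Appendix A. Lower Bounds on the Minimax Regret

We use the standard random-sign adversary, in the spirit of the hyperrectangle bounds in Levy and Duchi (2019). The blocking step is familiar from compressed sensing (Candès et al., 2006).

**Proof [Lemma 8].** Let $g$ be a random vector in $\mathcal G$, and let $\nu_i^2=\mathbb E g_i^2$. Multiply its coordinates by independent random signs and play independent copies. Every learner has expected loss zero, and the covariance of the gradients is $\operatorname{diag}(\nu_i^2)$. By the central limit theorem and Fatou's lemma, for independent standard Gaussians $Z_i$,
$$M\ge\mathbb E\max_{w\in\mathcal K}\sum_iw_i\nu_iZ_i\ge\sqrt{2/\pi}\,\sum_iu_i\nu_i.\tag{13}$$
A deterministic $g$ gives (a).

For (b) and (c), cut the indices into consecutive blocks of length $n$, the last possibly shorter. Let $s_l$ be the sum of $u$ over block $l$. Choose block $l$ with probability $\pi_l\propto s_l^2$. On it place a uniformly random permutation of a vector in $\mathbb R^n$ that attains $\Gamma_n$, truncated if necessary. Then $\nu_i^2=\pi_l\Gamma_n/n$ on block $l$, and (13) gives
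$$\frac{\Gamma_n}n\sum_ls_l^2\lesssim M^2.$$
The first term of the sum gives (b). Every entry of block $l+1$ is at most $s_l/n$, and $u_n\le s_1/n$. Hence $\|u_{\ge n}\|_2^2\le2\sum_ls_l^2/n$, which gives (c).

For (d), let $g$ be a uniformly random permutation of a vector that attains $\Gamma_d$, so that $\nu_i^2=\Gamma_d/d$. Form $n$ disjoint groups of $\lfloor d/n\rfloor$ coordinates. In the maximum in (13), place $\pm u_l$ on the coordinate of group $l$ with the largest $|Z_i|$, with matching sign. That largest value has expectation $\gtrsim\sqrt{\log(2d/n)}$, which proves (d). ∎

## Appendix B. Sums of Hypentropies

**Proof [Theorem 12, upper bound].** Rescale $\mathcal G$ so that $M=1$. Put $\rho_n=\sqrt{n/\Gamma_n}$ and $n_j=\lceil d^{j/k}\rceil$ for $0\le j\le k$. We apply Theorem 2 to $\psi=\sum_{j=1}^k\psi_{\beta_j,\eta_j}$, where
$$\eta_j=\rho_{n_{j-1}},\qquad\eta_j\beta_j=1/\Gamma_{n_j}.$$
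Fix a sorted nonnegative $u\in\mathcal K$ and an index $j$, and write $m=n_{j-1}$ and $n=n_j$.

We first bound $V$. Let $g\in\mathcal G$. Using summand $j$ alone,
$$\sum_{i=m}^n\frac{g_i^2}{\psi'(u_i)}\le1+\rho_m\sum_{i\ge m}u_ig_i^2.$$
By Lemma 8(b), the $m$ largest entries of $|g|$ contribute at most $u_m\Gamma_m\lesssim\rho_m\Gamma_m/m=1/\rho_m$ to the last sum. All other entries have $|g_i|\le1/\rho_m$, so by Lemma 8(a) they also contribute $O(1/\rho_m)$. The ranges $[n_{j-1},n_j]$ cover all indices, so $V(\psi)\lesssim k$.

To bound $D$, split $\phi_{\beta_j}(u)/\eta_j$ into three ranges.

- For $i\le m$, Lemma 8(b) gives $\|u_{\le m}\|_1\lesssim\eta_j$ and $u_1/\beta_j\lesssim\rho_1\rho_m\Gamma_n\le d^{3/2}$. By (1), this range contributes $O(\log d)$.
- For $i>n$, inequality (1) and Lemma 8(c) bound the contribution by $\Gamma_n\|u_{>n}\|_2^2\lesssim1$.
- For $m<i\le n$, inequality (2) and Lemma 8(b),(c) bound it by
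$$3\left(\frac{\|u_{\le n}\|_1^2}{\eta_j^2}\cdot\frac{\|u_{>m}\|_2^2}{\eta_j\beta_j}\right)^{1/3}\lesssim\left(\frac{\rho_n^2}{\rho_m^2}\cdot\frac{\Gamma_n}{\Gamma_m}\right)^{1/3}=\Big(\frac nm\Big)^{1/3}\lesssim d^{1/(3k)}.$$

Thus $D(\psi)\lesssim k(d^{1/(3k)}+\log d)$, and Theorem 2 gives the claim. ∎

**Proof [Theorem 12, pseudo-dimension].** Suppose all patterns are realized on $2k+1$ points, which must then be distinct. Sort the points, and let $F$ be the difference of two members of $\mathcal H_k$ that realize the two alternating patterns. Then $F$ alternates strictly in sign at these points, and $F(0)=0$. By Rolle's theorem, $F'$ has at least $2k$ positive zeros, and it is not identically zero. On the other hand,
$$F'(x)=\sum_{l=1}^{2k}\frac{c_l}{\sqrt{\beta_l^2+x^2}}=\int_0^\infty e^{-x^2s}\Big(\sum_{l=1}^{2k}c_le^{-\beta_l^2s}\Big)\frac{ds}{\sqrt{\pi s}}.$$
We use two forms of Descartes' rule of signs (Pólya and Szegő, 1976, Part V, Ch. 1). A nonzero sum of $2k$ real exponentials changes sign at most $2k-1$ times. The Laplace transform of a nonzero continuous function has no more real zeros, inside its interval of convergence, than the function has sign changes. So $F'$ has at most $2k-1$ positive zeros, a contradiction. ∎
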